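# A Primal Proof of the Adler–Monteiro Theorem on Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(\lambda)=\min\{c^Tx \mid Ax=b+\lambda\bar b,\ x\ge 0\}$ be finite for at least one real $\lambda$. Adler and Monteiro showed that the maximal sets on which the optimal partition is constant are the individual breakpoints of $\varphi$ and the interiors of its linear pieces. We derive their theorem in full, including its description of inclusions between partitions, from one short lemma on weighted averages of primal solutions. The dual problem enters this proof only through the classical fact, already needed to state the theorem, that the two index sets of an optimal partition are complementary. No rank, nondegeneracy, or boundedness assumption is made. We also recover their bound on the number of linear programs needed to solve the parametric problem.

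**Key Words.** Parametric linear programming, Optimal partition, Sensitivity analysis, Convexity.

## 1. Introduction

This paper deals with the family of linear programming (LP) problems

$$(P_\lambda)\qquad \min\{c^Tx \mid Ax=b+\lambda\bar b,\ x\ge 0\},\qquad \lambda\in\mathbf R,$$

where $A\in\mathbf R^{m\times n}$, $b,\bar b\in\mathbf R^m$, and $c\in\mathbf R^n$. We assume that the optimal value $\varphi(\lambda)$ is finite for some $\lambda$. It is then convex and piecewise linear on the interval where $(P_\lambda)$ is feasible. The optimal partition of $(P_\lambda)$ separates the variables that are positive in some optimal solution from those that vanish in all of them.

The main theorem of Adler and Monteiro [1, Theorem 3.1] says that each breakpoint of $\varphi$ has a partition of its own, and so does the interior of each linear piece. It also determines all inclusions between these partitions. Their proof writes the set on which a partition is optimal as a projection of a polyhedral set. A range condition on $\bar b$ decides whether this set is a point or an open interval. That condition is tied to the breakpoints by LP formulas for the one-sided derivatives of $\varphi$, and a final argument locates the ends of the intervals.

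The shortest later route known to us is the optimal set approach, presented by Berkelaar, Roos, and Terlaky [2] and by Roos, Terlaky, and Vial [10]. By strong duality, every dual optimal solution gives a supporting line of $\varphi$. There is only one such line inside a linear piece, so the dual optimal set is constant there. (A multiparametric form of this constancy, for objectives varying over a polytope, is recorded in [7, Proposition 1].) This step is brief, but it is only part of the theorem. One must still treat the dual optimal sets at the breakpoints, including the ends of the feasible interval, and then convert inclusions between dual faces into inclusions between index sets.

The proof given here works directly with the index sets. It reads the equation

$$w=tx+(1-t)z,\qquad 0<t<1,$$

in two directions. Computing $w$ from $x$ and $z$ shows that linearity of $\varphi$ forces an inclusion of supports. Computing $z$ from $w$ and $x$ shows that an inclusion of supports forces linearity. The theorem is read off from this equivalence. No dual solution, derivative formula, or range condition occurs, and the ends of the feasible interval need no separate treatment.

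Both operations are familiar. Averaging optimal solutions appears in [1, Corollary 3.3], after the main theorem. Prolonging a segment past a relative interior point is a standard device of convex analysis [9, Theorem 6.4], and a related perturbation occurs in [1, Lemma 3.2]. The closest argument we know is that of Mohammad-Nezhad and Terlaky [8, Lemma 3.2]. They average and prolong primal–dual solutions of a semidefinite program to show that its invariancy sets are intervals, using complementarity to certify optimality. Our simplification comes from the observation that the prolonged point need only be *feasible*. Convexity of $\varphi$ then takes the place of the dual certificate, and the two operations alone give the whole theorem.

Section 2 collects the definitions and the classical facts on which the statement rests. Section 3 contains the proof. Section 4 recovers the complexity bound of [1], and Section 5 closes with some remarks.

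## 2. Problem Description and Background

### 2.1. Notation

The support of $x\in\mathbf R^n_+$ is $\operatorname{supp}x=\{j\mid x_j>0\}$. For an index set $B$, we write $x_B$ for the corresponding subvector and $A_B$ for the corresponding columns of $A$. All intervals are subsets of $\mathbf R$, so an infinite endpoint is excluded even when a square bracket is used. The set of optimal solutions of $(P_\lambda)$ is $X(\lambda)$, and $\varphi(\lambda)=\infty$ when $(P_\lambda)$ is infeasible.

### 2.2. Breakpoints

The following is our only standing assumption.

**ASSUMPTION 2.1.** *The value $\varphi(\lambda)$ is finite for some $\lambda\in\mathbf R$.*

It is equivalent to the assumption made in [1], by the next classical result. We include the usual proof.

**PROPOSITION 2.1.** *The values of $\lambda$ for which $(P_\lambda)$ is feasible form a closed interval $[\alpha,\beta]$. On this interval $X(\lambda)\neq\varnothing$, and $\varphi$ is the maximum of finitely many affine functions.*

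PROOF. By Fourier–Motzkin elimination, a projection of a polyhedron is a polyhedron [11, Section 12.2]. Hence

$$E=\{(\lambda,\theta)\mid Ax=b+\lambda\bar b \text{ and } c^Tx\le\theta \text{ for some } x\ge0\}$$

is a nonempty polyhedron in the plane. Increasing $\theta$ never leaves $E$, so $E$ is described by bounds on $\lambda$ and finitely many inequalities $\theta\ge g\lambda+h$. There is at least one of the latter by Assumption 2.1. Within the bounds, $\varphi(\lambda)$ is the largest of their right-hand sides, and the minimum in $(P_\lambda)$ is attained because $(\lambda,\varphi(\lambda))\in E$. □

Thus there are $\alpha=\lambda_0<\dots<\lambda_k=\beta$, with $k\ge0$, such that $\varphi$ is affine with slope $g_i$ on $[\lambda_{i-1},\lambda_i]$ and $g_1<\dots<g_k$. We call these closed intervals the *pieces*. The finite $\lambda_i$, including $\alpha$ and $\beta$ when finite, are the *breakpoints*. Since the slopes are distinct, any segment of positive length on which $\varphi$ is finite and affine lies in one piece.

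**REMARK 2.1.** If a convex function on a segment is at least as large as its chord at an interior point $\lambda$, then it equals the chord throughout. Indeed, the function minus the chord is convex and nonpositive. If this difference were negative anywhere, convexity would make it negative at every interior point, including $\lambda$.

### 2.3. Optimal Partitions

For $\lambda\in[\alpha,\beta]$, let $Y(\lambda)$ be the optimal set of the dual problem $\max\{(b+\lambda\bar b)^Ty\mid A^Ty\le c\}$. Put

$$B(\lambda)=\bigcup_{x\in X(\lambda)}\operatorname{supp}x,\qquad N(\lambda)=\bigcup_{y\in Y(\lambda)}\operatorname{supp}(c-A^Ty).$$

The pair $(B(\lambda),N(\lambda))$ is called the *optimal partition* because of the theorem of Goldman and Tucker [4], which states that

$$N(\lambda)=\{1,\dots,n\}\setminus B(\lambda).$$

It therefore suffices to keep track of $B(\lambda)$.

**REMARK 2.2.** Some $w\in X(\lambda)$ has support exactly $B(\lambda)$. To obtain one, choose for each $j\in B(\lambda)$ an optimal solution with $x_j>0$ and take their average. If $B(\lambda)$ is empty, any optimal solution will do.

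## 3. Characterization of the Optimality Sets

Following [1], we associate two sets with an optimal partition $(B,N)$:

$$\Lambda(B,N)=\{\mu\in[\alpha,\beta]\mid B(\mu)=B\},\qquad \bar\Lambda(B,N)=\{\mu\in[\alpha,\beta]\mid B(\mu)\subseteq B\}.$$

Equivalently, the first is the set where $(B(\mu),N(\mu))=(B,N)$, and the second is the set where $N(\mu)\supseteq N$.

**THEOREM 3.1** (Adler and Monteiro). *Under Assumption 2.1, let $\lambda^*\in[\alpha,\beta]$ and $(B,N)=(B(\lambda^*),N(\lambda^*))$.*

(a) *If $\lambda^*$ is a breakpoint, then $\Lambda(B,N)=\bar\Lambda(B,N)=\{\lambda^*\}$.*

(b) *If $\lambda_{i-1}<\lambda^*<\lambda_i$, then $\Lambda(B,N)=(\lambda_{i-1},\lambda_i)$ and $\bar\Lambda(B,N)=[\lambda_{i-1},\lambda_i]$.*

The proof rests on one lemma.

**LEMMA 3.1.** *Let $\lambda,\mu\in[\alpha,\beta]$ be distinct. Then $B(\mu)\subseteq B(\lambda)$ if and only if there is $\nu\in[\alpha,\beta]$ such that $\lambda$ lies strictly between $\mu$ and $\nu$, and $\varphi$ is affine on the segment from $\mu$ to $\nu$.*

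PROOF. Both directions use the equations

$$\lambda=t\mu+(1-t)\nu,\qquad w=tx+(1-t)z,\qquad 0<t<1. \tag{3.1}$$

Suppose that $\nu$ exists. Take any $x\in X(\mu)$ and $z\in X(\nu)$, and define $t$ and $w$ by (3.1). Then $w$ is feasible for $(P_\lambda)$ and costs $t\varphi(\mu)+(1-t)\varphi(\nu)=\varphi(\lambda)$, so it is optimal. Hence $\operatorname{supp}x\subseteq\operatorname{supp}w\subseteq B(\lambda)$. As $x$ was arbitrary, $B(\mu)\subseteq B(\lambda)$.

Conversely, suppose that $B(\mu)\subseteq B(\lambda)$. Take $x\in X(\mu)$, and take $w\in X(\lambda)$ with support $B(\lambda)$. Since $w$ is positive wherever $x$ is, $w\ge tx$ for some $t\in(0,1)$. Define $\nu$ and $z$ by (3.1). Then $z\ge0$ and $Az=b+\nu\bar b$, so $\nu\in[\alpha,\beta]$ and

$$\varphi(\lambda)=t\,c^Tx+(1-t)\,c^Tz\ \ge\ t\varphi(\mu)+(1-t)\varphi(\nu). \tag{3.2}$$

Since $\lambda\ne\mu$, the point $\lambda$ lies strictly between $\mu$ and $\nu$. By Remark 2.1, $\varphi$ is affine on that segment. □

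PROOF OF THEOREM 3.1. Both sets contain $\lambda^*$, and $\Lambda(B,N)\subseteq\bar\Lambda(B,N)$. By Lemma 3.1, a point $\mu\ne\lambda^*$ belongs to $\bar\Lambda(B,N)$ exactly when some piece contains $\mu$ and has $\lambda^*$ in its interior.

A breakpoint is interior to no piece, which proves (a). In case (b), $\lambda^*$ is interior to the $i$th piece only, so $\bar\Lambda(B,N)=[\lambda_{i-1},\lambda_i]$.

A point $\mu$ of this piece belongs to $\Lambda(B,N)$ exactly when also $B(\lambda^*)\subseteq B(\mu)$. By what we have just proved, applied at $\mu$, this holds if $\mu$ is interior to the piece and fails if $\mu$ is an endpoint. □

This completes the proof of the theorem. The projection formula and the range condition, which are steps of the proof in [1], can now be obtained as consequences. We keep the notation of Theorem 3.1 and put

$$Q(\mu)=\{x\mid Ax=b+\mu\bar b,\ x_B\ge0,\ x_N=0\}.$$

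**COROLLARY 3.1.** *We have $\bar\Lambda(B,N)=\{\mu\in\mathbf R\mid Q(\mu)\ne\varnothing\}$, and $X(\mu)=Q(\mu)$ for every $\mu$ in this set.*

PROOF. If $\mu\in\bar\Lambda(B,N)$, then $\varnothing\ne X(\mu)\subseteq Q(\mu)$. Conversely, let $x\in Q(\mu)$. The derivation of (3.2), with $\lambda=\lambda^*$, needs only that $x$ is feasible for $(P_\mu)$ and supported in $B$. By convexity, (3.2) is an equality, so $c^Tx=\varphi(\mu)$ and $x\in X(\mu)$. Moreover, $\mu\in\bar\Lambda(B,N)$: this is trivial if $\mu=\lambda^*$, and otherwise follows from Remark 2.1 and Lemma 3.1. □

**COROLLARY 3.2.** *The point $\lambda^*$ is a breakpoint if and only if $\bar b\notin\operatorname{range}(A_B)$.*

PROOF. Let $w\in X(\lambda^*)$ have support $B$. If $\lambda^*$ is not a breakpoint, there is $x\in Q(\mu)$ with $\mu\neq\lambda^*$, and $\bar b=A_B(x_B-w_B)/(\mu-\lambda^*)$. Conversely, if $\bar b=Au$ with $u_N=0$, then $w+\varepsilon u\in Q(\lambda^*+\varepsilon)$ for small $\varepsilon>0$. Hence $\bar\Lambda(B,N)\neq\{\lambda^*\}$, and $\lambda^*$ is not a breakpoint. □

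## 4. The Algorithm for the Parametric Problem

We now check that the complexity bound of [1, Theorem 4.2] follows as well. The algorithm is essentially that of Adler and Monteiro, with their slope subproblem replaced by its LP dual.

Write $B_i$ for the common value of $B(\lambda)$ on $(\lambda_{i-1},\lambda_i)$. By Corollary 3.1, the ends of $\bar\Lambda(B,N)$ are the optimal values, possibly infinite, of the two problems

$$\min/\max\ \{\mu\mid A_Bx_B-\mu\bar b=b,\ x_B\ge0\}. \tag{4.1}$$

This leads from a piece to its breakpoints. The next lemma leads from a breakpoint to the following piece.

**LEMMA 4.1.** *Let $(B,N)$ be the optimal partition at a breakpoint $\lambda_i$. The problem*

$$\min\{c^Td\mid Ad=\bar b,\ d_N\ge0\} \tag{4.2}$$

*is feasible if and only if $\lambda_i<\beta$. In that case its optimal value is $g_{i+1}$, and*

$$B_{i+1}=B\cup\{j\in N\mid d_j>0\text{ for some optimal solution } d \text{ of (4.2)}\}.$$

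PROOF. Let $w\in X(\lambda_i)$ have support $B$. If $d$ is feasible for (4.2), then $w+\varepsilon d$ is feasible for $(P_{\lambda_i+\varepsilon})$ for all small $\varepsilon>0$. Thus $\lambda_i<\beta$, and comparing costs gives $c^Td\ge g_{i+1}$. If equality holds, then $w+\varepsilon d$ is optimal, so every $j\in N$ with $d_j>0$ lies in $B_{i+1}$.

Conversely, let $\lambda_i<\beta$, $\mu\in(\lambda_i,\lambda_{i+1})$, and $x\in X(\mu)$. Then $d=(x-w)/(\mu-\lambda_i)$ is feasible for (4.2) and costs $g_{i+1}$, so it is optimal. It is positive at every $j\in N\cap\operatorname{supp}x$. Finally, $B\subseteq B_{i+1}$ by Theorem 3.1(b). □

Index sets are computed by the method of Freund, Roundy, and Todd [3]. Given a nonempty polyhedron $F=\{v\mid Mv=q,\ v_J\ge0\}$, let $S$ be the set of $j\in J$ for which $v_j>0$ somewhere on $F$. Consider

$$\max\Big\{\sum_{j\in J}u_j\ \Big|\ Mv=\tau q,\ \ \tau\ge1,\ \ 0\le u_j\le1 \text{ and } u_j\le v_j \text{ for } j\in J\Big\}. \tag{4.3}$$

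Every feasible solution has $v/\tau\in F$, so $u$ vanishes outside $S$. By averaging, some point of $F$ is positive on all of $S$, and a large multiple of it allows $u=1$ on $S$. The optimal $u$ is therefore the indicator vector of $S$.

Once the optimal value of $(P_\lambda)$ or of (4.2) is known, its optimal set has the form of $F$. Thus two LP problems determine $B(\lambda)$ for a given $\lambda$, and two determine $B_{i+1}$ from $B(\lambda_i)$.

**THEOREM 4.1** (Adler and Monteiro). *Under Assumption 2.1, let $\varphi$ have $k$ pieces. The function $\varphi$, all optimal partitions, and linear descriptions of all optimal sets can be found by solving $O(k+1)$ LP problems, each with $O(m+n)$ variables and constraints. For rational data, this can be done in time polynomial in $k$ and the input size.*

PROOF. One LP problem in the variables $(x,\lambda)$ gives a point $\lambda^*\in[\alpha,\beta]$. Compute $\varphi(\lambda^*)$ and $B(\lambda^*)$, and solve (4.1). By Theorem 3.1, this either shows that $\lambda^*$ is a breakpoint or gives the piece containing it. In the latter case, the slope is found by evaluating $\varphi$ at a finite endpoint, or at $\lambda^*+1$ if there is none.

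Now move to the right, starting from the first breakpoint $\lambda_i\ge\lambda^*$ if there is one. Compute $\varphi(\lambda_i)$ and $B(\lambda_i)$. Lemma 4.1 then either shows that $\lambda_i=\beta$ or gives $g_{i+1}$ and $B_{i+1}$, after which (4.1) gives $\lambda_{i+1}$. Repeat until $\beta$ is reached or (4.1) is unbounded. Replacing $\bar b$ by $-\bar b$ and $\lambda$ by $-\lambda$ treats the left side. Each piece and each breakpoint costs a bounded number of LP problems.

If $(B,N)$ is the partition at $\lambda$, then $X(\lambda)=Q(\lambda)$ by Corollary 3.1. Complementary slackness with the solution of Remark 2.2 gives $Y(\lambda)=\{y\mid A_B^Ty=c_B,\ A_N^Ty\le c_N\}$.

For rational data, $\lambda^*$ can be chosen of polynomial size. The coefficients of (4.1) and (4.2) come directly from the input, so their finite optimal values have polynomial size, uniformly in $i$ [11, Chapter 10]. The same then holds for the values of $\varphi$ that are computed. Hence every LP problem used has polynomial size, and a polynomial-time LP solver gives the last assertion. □

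## 5. Remarks

(1) The proof of Lemma 3.1 uses only the convexity of $\varphi$ and the existence of optimal solutions on $[\alpha,\beta]$. It uses neither piecewise linearity nor the Goldman–Tucker theorem. Those two facts serve to express the conclusion in terms of breakpoints and partitions.

(2) The lemma has a geometric reading. The epigraph $E$ of $\varphi$ is a projection of a polyhedron. The lemma says that the segment from $(\mu,\varphi(\mu))$ to $(\lambda,\varphi(\lambda))$ can be prolonged within $E$ exactly when the segment from $x$ to $w$ can be prolonged within the nonnegative orthant. The connection between parametric LP and projection is well established; see Walkup and Wets [12] and Jones, Kerrigan, and Maciejowski [5].

(3) Lemma 3.1 remains true when the right-hand side depends affinely on a vector parameter, with $[\alpha,\beta]$ replaced by the set on which $\varphi$ is finite. One simply restricts the parameter to the line through $\lambda$ and $\mu$. Regions of constant optimal partition in that setting are studied by Li, Li, and Yan [6].

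## References

[1] I. Adler and R. D. C. Monteiro, A geometric view of parametric linear programming, *Algorithmica* **8** (1992), 161–176.

[2] A. B. Berkelaar, K. Roos, and T. Terlaky, The optimal set and optimal partition approach to linear and quadratic programming, in *Advances in Sensitivity Analysis and Parametric Programming* (T. Gal and H. J. Greenberg, eds.), Kluwer, 1997, Chapter 6.

[3] R. M. Freund, R. Roundy, and M. J. Todd, Identifying the set of always active constraints in a system of linear inequalities by a single linear program, Sloan Working Paper 1674–85, MIT, 1985.

[4] A. J. Goldman and A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems* (H. W. Kuhn and A. W. Tucker, eds.), Princeton University Press, 1956, 53–97.

[5] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, On polyhedral projection and parametric programming, *Journal of Optimization Theory and Applications* **138** (2008), 207–220.

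[6] M. Li, S. Li, and H. Yan, Some properties of multiple parameters linear programming, *Journal of Inequalities and Applications* (2010), Article 204263.

[7] C. Michini and Y. Wang, Polyhedral structures for parametric linear programs, arXiv:2612.23316, 2026.

[8] A. Mohammad-Nezhad and T. Terlaky, Parametric analysis of semidefinite optimization, arXiv:1808.00587, version of April 2019.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[10] C. Roos, T. Terlaky, and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, 1997.

[11] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[12] D. W. Walkup and R. J.-B. Wets, Lifting projections of convex polyhedra, *Pacific Journal of Mathematics* **28** (1969), 465–475.
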